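# The Sample Complexity of Every Realizable Policy Class under $\mu$-Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy learning with the $\mu$-resets of Kakade and Langford [KL02], when the policy class contains an optimal policy and the resets have bounded pushforward concentrability. Li [Li26] showed that the hardest classes need $\exp(\Theta(\sqrt H))$ trajectories at horizon $H$. We determine the sample complexity of *every* class, up to a polynomial. It is governed by the Natarajan dimension of a single layer and by a new combinatorial parameter, the *lock dimension*. In particular, for a fixed action set, a class of polynomial Natarajan dimension is learnable from $\mathrm{poly}(H)$ trajectories if and only if, along every sequence of states, its action strings can be spliced from $\mathrm{poly}(H)$ strings with $O(\log H)$ cuts. We also show that if the dependence on the concentrability coefficient must be polynomial too, then every class that is learnable under realizability is learnable agnostically.

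## 1 Introduction

The following protocol, due to Kakade and Langford [KL02], separates policy search from exploration in reinforcement learning (RL).

**Definition 1 ($\mu$-Resets).** In each round the learner names a layer $h$, receives a state drawn from a reset distribution $\mu_h$, and acts until the episode ends. The distribution $\mu_1$ is the initial state distribution.

Policy Search by Dynamic Programming (PSDP) [BKSN03] is sample-efficient in this protocol when the policy class $\Pi$ is closed under policy improvement. With no assumption on $\Pi$, one may need $\exp(\Omega(H))$ trajectories [KLS25]. Between these cases lies *realizability*: some $\pi^\star\in\Pi$ is optimal from every state. Li [Li26] showed that under realizability and bounded pushforward concentrability, the worst-case cost is $\exp(\Theta(\sqrt H))$.

That result describes the hardest class. It does not say what realizability is worth for a given class, such as linear threshold policies, or which classes are tractable. In supervised learning such questions are answered by the VC dimension. This paper answers them for $\mu$-resets.

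*Notation.* MDPs have horizon $H\ge2$, finite layers $\mathcal X_1,\dots,\mathcal X_H$, transition kernel $P$, and an action set $\mathcal A$ of size $A\ge2$. Rewards are nonnegative and sum to at most $1$ along any trajectory. The optimal value functions are $V^\star$ and $Q^\star$. Intervals are nonempty sets of consecutive layers, and $\log$ is base two.

A policy is a tuple of maps $\pi_h:\mathcal Z_h\to\mathcal A$, where $\mathcal Z_h$ is an arbitrary set of *contexts*, the features that policies read. Each state $x\in\mathcal X_h$ has a known context $z(x)\in\mathcal Z_h$, and we write $\pi(x)=\pi_h(z(x))$. States are fully observed, and many states may share a context, as in the constructions of [Li26].

Let $d$ be the largest Natarajan dimension of $\Pi$ on one layer. That is, $d$ is the largest number of contexts in one layer, each with a pair of distinct actions, such that $\Pi$ realizes all $2^d$ choices from these pairs. We assume $1\le d<\infty$. The class $\Pi$ may be infinite.

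**Our results.** We begin with the coverage condition and the quantity to be characterized.

**Definition 2 (Pushforward concentrability).** The resets have pushforward concentrability at most $C$ if $P(x'\mid x,a)\le C\mu_{h+1}(x')$ for all $h<H$, $x\in\mathcal X_h$, $a\in\mathcal A$ and $x'\in\mathcal X_{h+1}$.

**Definition 3 (Sample complexity of a class).** Let $n(\Pi;C,\varepsilon)$ be the least $n$ with the following property. For every state space and context map, some algorithm uses at most $n$ trajectories and returns $\widehat\pi$ with $V^{\widehat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$ with probability at least $2/3$, on every realizable instance with pushforward concentrability at most $C$. The algorithm and its output may be randomized and history-dependent. Define $n_{\mathrm{agn}}(\Pi;C,\varepsilon)$ in the same way without realizability.

Along a context sequence $z=(z_1,\dots,z_H)$, a policy has the *action string* $\pi(z)=(\pi_h(z_h))_{h\le H}$. Our two parameters depend only on these strings.

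**Definition 4 (Lock dimension).** Let $U$ be a finite nonempty set whose members each carry a string of length $H$.

- An interval $I$ is *$b$-rare* for $\pi\in U$ if at most a $2^{-b}$ fraction of $U$ agrees with $\pi$ throughout $I$.
- $U$ is *$(k,b)$-locked* if every member has $k$ pairwise disjoint $b$-rare intervals.

The lock dimension $\mathsf{lock}(\Pi)$ is the largest integer $j$ such that some $U\subseteq\Pi$ is $(j,j)$-locked by its action strings along some context sequence.

Different members may use different intervals. We will use the following immediate fact:

$$
\text{if } U'\subseteq U \text{ and } |U'|\ge\beta|U|,\text{ then a } b\text{-rare interval in } U \text{ is } \big(b-\log\tfrac1\beta\big)\text{-rare in } U'. \tag{1}
$$

**Definition 5 (Splice number).** A string is an *$s$-splice* of a set $F$ of strings if $[H]$ can be partitioned into at most $s$ intervals, on each of which the string agrees with some member of $F$. The splice number $\mathsf{spl}(\Pi)$ is the least integer $s\ge1$ such that for every $z$ there is a set $F\subseteq\mathcal A^H$, with $|F|\le2^s$, of which every $\pi(z)$ with $\pi\in\Pi$ is an $s$-splice.

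The following theorems hold for every class $\Pi$. Throughout, $L=\mathsf{lock}(\Pi)$.

**Theorem 1 (Lower bound).** For $C\ge5$ and $\varepsilon\le1/8$,
$$
n(\Pi;C,\varepsilon)\ \ge\ \max\Big\{\frac{2^{L}}{2(H+1)}-1,\ \frac d6\Big\}.
$$

**Theorem 2 (Upper bound).** Suppose $\Pi$ is realizable and the pushforward concentrability is at most $C$, where $C\ge2$. For all $\varepsilon,\delta\in(0,1)$, there is an algorithm that returns an $\varepsilon$-optimal member of $\Pi$ with probability at least $1-\delta$, using at most
$$
\big(H2^{L}\big)^{O(C^2\log C)}\cdot\frac{Ad^2}{\varepsilon^2}\log^2\frac{Ad}{\varepsilon\delta}\quad\text{trajectories.}
$$

**Theorem 3 (Duality).** $\ L-\log H\le\mathsf{spl}(\Pi)\le2L+O(\log AH)$.

Fix any $C\ge5$ and $\varepsilon\le1/8$. Together the theorems give
$$
\boxed{\ \log\big(AH\cdot n(\Pi;C,\varepsilon)\big)=\Theta\big(\mathsf{lock}(\Pi)+\log(AHd)\big)=\Theta\big(\mathsf{spl}(\Pi)+\log(AHd)\big)\ }
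$$
with constants that depend only on $C$ and $\varepsilon$. A family of classes therefore has sample complexity $\mathrm{poly}(A,H)$ exactly when $d\le\mathrm{poly}(A,H)$ and $\mathsf{spl}(\Pi)=O(\log AH)$.

Table 1 evaluates the characterization on five classes. There, $N$ is the largest number of distinct action strings along one context sequence.

| Policy class (binary actions) | $\log N$ | $\log$ of sample complexity |
|---|---|---|
| All open-loop strings | $H$ | $\sqrt H$ |
| A key of length $\ell\le\sqrt H$, repeated | $\ell$ | $\ell$ |
| A key of length $\ell$ played once, anywhere, with zeros elsewhere | $\ell$ | $\sqrt\ell$ |
| Open-loop strings with at most $k\le\sqrt H$ ones | $k\log H$ | $\sqrt{k\log H}$ |
| A halfspace in $\mathbb R^k$ shared by all layers, $k\le H^{1/3}$ | $k\log H$ | $k\log H$ |

*Table 1: Realizable policy learning with $\mu$-resets, for fixed $C\ge5$ and $\varepsilon\le1/8$. Entries hold up to constant factors and an additive $O(\log H)$. The second row with $\ell=\sqrt H$ is the class of [Li26].*

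The second and third classes have the same size and the same number of action strings, up to a factor of $H$. For $\ell=\log^2H$, one needs superpolynomially many trajectories and the other does not. So counting policies or action strings cannot characterize the problem.

The exponent in Theorem 2 depends on $C$. If we ask for a bound that is also polynomial in $C$, realizability can improve only the degree of the polynomial.

**Theorem 4 (Realizable to agnostic).** Let $c\ge1$, and suppose $n(\Pi;C,1/8)\le(CAHd)^c$ for all $C\ge1$. Then $n_{\mathrm{agn}}(\Pi;C,\varepsilon)\le(CAHd/\varepsilon)^{O(c^2)}$ for all $C\ge1$ and $\varepsilon\in(0,1)$.

Our results are statistical, and the algorithms enumerate a finite subclass of $\Pi$. We do not determine the best exponent in Theorem 2, and Theorem 1 does not cover $C<5$.

**Earlier work.** The closest work is [Li26]. Our lower bound adapts its recursion of real and decoy locks, with the random decoders of [SDM+21]. Here the block boundaries depend on the unknown policy, so they must be hidden as well. The proof applies to randomized and improper learners.

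Our algorithm starts from the observation in [Li26] that errors grow only at block boundaries. The fixed blocks used there do not suffice for general classes. Ours are options [SPS99] that end at a time depending on both the policy and the trajectory. The main step relates these action-dependent trajectories to a single context sequence. It combines the rejection-sampling coupling of smoothed online learning [HRS21, BDGR22] with a likelihood-ratio inequality (Lemma 3).

For agnostic learning with a generative model, [JLR+23] characterize each class by its spanning capacity. For online access, [LLS+26] find the worst-case rate over classes of a given spanning capacity. Their algorithm also splits trajectories, but at frequently visited states, which need not exist in our setting.

**Statement of AI Use.** This paper, including its proofs, was produced by an AI system.

## 2 Lower Bound via the Lock Dimension

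We prove a slightly more general statement, which Section 5 also uses. A *program of width $w$* has nodes $[w]$ in each layer, a context for each node, and a deterministic successor for each node and action. It starts at node $1$. Each policy traces a *path*, which is a string over $[w]\times\mathcal A$. When $w=1$, a program is a context sequence and a path is an action string.

**Proposition 1.** Suppose $U\subseteq\Pi$ is $(k,b)$-locked by its paths in a program of width $w$, with $k\ge1$. Then for every integer $\lambda\ge2$,
$$
n\big(\Pi;(\lambda+3)w,\tfrac18\big)+1\ \ge\ \frac{1}{2\,(H2^{-b}+\lambda^{-k})}.
$$

We use rarity through the following lemma.

**Lemma 1 (Guessing).** For any string $s$, at most an $H2^{-b}$ fraction of the members of $U$ agree with $s$ on one of their own $b$-rare intervals.

*Proof.* For each $h$, let $t(h)$ be the least $t$, if any, such that at most $2^{-b}|U|$ members agree with $s$ on $[h,t]$. A member that agrees with $s$ on one of its rare intervals $[h,t]$ has $t\ge t(h)$, so it agrees with $s$ on $[h,t(h)]$. Sum over $h$. $\square$

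**Lower bound construction.** Instances are indexed by $\theta\in U$ and a decoder. Enlarge the $k$ rare intervals of $\theta$ to a partition of $[H]$ into consecutive blocks $B_1,\dots,B_k$. Each block is still $b$-rare for $\theta$.

A state consists of a node and an observation. The node determines the context and moves according to the program. A step is *right* if its node and action both match the path of $\theta$ at that layer, and *wrong* otherwise.

The observation encodes one of four latent states: real $\mathsf R$, decoy $\mathsf D$, or one of two absorbing bits $\mathsf 0,\mathsf 1$. Let $\mathsf{Bit}(p)$ denote moving to $\mathsf 1$ with probability $p$ and to $\mathsf 0$ otherwise. With $p_i=\lambda^{1-i}/2$, the latent transitions in block $B_i$ are:

| Latent state | Wrong step | Right step, not last in $B_i$ | Right step, last in $B_i$ |
|---|---|---|---|
| $\mathsf R$ | $\mathsf{Bit}(\frac12-p_i)$ | $\mathsf R$ | $\mathsf{Bit}(\frac12+p_i)$ |
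| $\mathsf D$, $i<k$ | $\mathsf{Bit}(\frac12+p_{i+1})$ | $\mathsf D$ | $\mathsf R$ |
| $\mathsf D$, $i=k$ | $\mathsf{Bit}(\frac12)$ | $\mathsf{Bit}(\frac12)$ | $\mathsf{Bit}(\frac12)$ |

The transition out of layer $H$ always produces a bit. This bit is the only reward of the episode.

Layer $1$ has a single state, with node $1$ and latent state $\mathsf R$. Every later layer has $(\lambda+3)m$ *slots*: $\lambda m$ for $\mathsf D$ and $m$ for each other latent state. The decoder is a bijection, in each layer, between slots and observations. A latent state emits the observation of a uniformly random one of its slots. For $h\ge2$, let $\mu_h$ be uniform on the $w(\lambda+3)m$ states of the layer.

Every transition probability is at most $1/m$, so the pushforward concentrability is at most $(\lambda+3)w$.

The policy $\theta$ is optimal from every state. Actions do not affect the value at a bit, at a decoy in $B_k$, or at a node off the path of $\theta$. At a real state on the path, $\theta$ earns $\frac12+p_i$, the largest value available. At any remaining decoy, $\theta$ earns $\frac12+p_{i+1}$, and no deviation earns more. In particular, $V^\theta=1$.

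**Why do the resets reveal so little?** Consider a reset at a layer $h\ge2$ in $B_i$ with $i<k$, and fix the nodes and actions of the trajectory. Let $I$ indicate that all remaining steps of $B_i$ are right. Let $J$ indicate that all steps of $B_{i+1}$ are right. Since $\lambda p_{i+1}=p_i$, the mean reward is
$$
\frac12+\frac{p_i(2I-1)+\lambda p_{i+1}\big(1-I+I(2J-1)\big)}{\lambda+3}=\frac12+\frac{2p_i\,IJ}{\lambda+3}. \tag{2}
$$
For a reset at a layer $h\ge2$ in $B_k$, the mean is within $p_k/(\lambda+3)\le\lambda^{-k}$ of $\frac12$. From $\mu_1$, the reward is $0$ unless every step of $B_1$ is right. The baseline values $\frac12$ and $0$ do not depend on the blocks, which is what hides the boundaries.

**Proof of Proposition 1.** Let $n$ be the sample complexity in the statement, which we may assume finite. Take $m\ge24H(n+1)^2$ and a learner for this state space. Draw $\theta$ and the decoder uniformly. After its $n$ trajectories, run the learner's output once from $\mu_1$. This test trajectory earns reward $1$ with probability at least $\frac23\cdot\frac78=\frac7{12}$.

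First compare with the *blind game*, in which observations are independent and uniform. Reveal the decoder one slot at a time. Each emission repeats an earlier slot with probability at most $n/m$. A new slot receives a uniformly random unused observation, whose law is within total variation $n/m$ of uniform. The two games can therefore be coupled to agree except with probability $2Hn(n+1)/m\le\frac1{12}$.

In the blind game, given the earlier trajectories, the nodes and actions of a trajectory are generated independently of $\theta$ and of the latent randomness. Its reward is therefore Bernoulli with the mean computed above.

Next compare with the *null game*, where the reward is $\mathrm{Ber}(\frac12)$ from every layer $h\ge2$ and is $0$ from layer $1$. Couple the games until their rewards first differ. On any trajectory this happens with probability at most $\lambda^{-k}$, unless the trajectory matches the path of $\theta$ on a whole block.

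In the null game all trajectories are independent of $\theta$. By Lemma 1, each matches a whole block with probability at most $H2^{-b}$. The test reward in the null game is $0$, so
$$
\tfrac7{12}\le\tfrac1{12}+(n+1)\big(H2^{-b}+\lambda^{-k}\big).\qquad\square
$$

**Proof of Theorem 1.** The first bound is trivial if $L=0$. Otherwise apply Proposition 1 with $w=1$, $\lambda=2$ and $k=b=L$.

For the second bound, take $d$ shattered contexts in one layer, with one state for each, and give every other layer a single state. Make the state in the chosen layer uniform, regardless of the past and under its reset, so that $C=1$. For each context, choose one action of its pair uniformly at random and give it reward $1$. All other rewards are $0$.

Each such instance is realizable. With $n$ trajectories the learner sees at most $n$ of the contexts, so its expected suboptimality is at least $\frac12(1-n/d)$. A successful learner has expected suboptimality at most $\frac23\cdot\frac18+\frac13=\frac5{12}$. Hence $n\ge d/6$. $\square$

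## 3 Upper Bound via the Lock Dimension

We prove Theorem 2 with $\mathsf{SplicePSDP}$ (Algorithm 1).

To see the difficulty with fixed blocks, consider the third class of Table 1 with $\ell=\log^2H$. Any partition of $[H]$ either has more than $\ell$ blocks or has a block carrying $2^\ell$ action strings. Paying a constant factor per boundary, and paying for each string within a block, then costs $H^{\Omega(\log H)}$. Instead, we end a policy's block as soon as its actions on the current trajectory become rare.

**Algorithm.** Rounding up, assume $C$ is an integer. Set
$$
K=32C^2(L+1),\qquad b=2C\big(L+\log(64C^2H^2)\big),\qquad\eta=\frac{\varepsilon}{2H(3C)^{K+1}},\qquad\zeta=\frac{\eta}{CH}.
$$
For a finite $U\subseteq\Pi$ and $\pi\in U$, let $q_U(\pi;x_{h:t})$ be the fraction of $U$ that agrees with $\pi$ on all of $x_h,\dots,x_t$. For the empty sequence this is $1$.

The *$U$-segment of $\pi$ from layer $h$* plays $\pi$ at layers $h,\dots,\tau$. Here $\tau$ is the first $t$ with $q_U(\pi;x_{h:t})\le2^{-b}$, and $\tau=H$ if there is none. Define
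$$
p_U(\pi;[h,t])=\mathbb P\big(q_U(\pi;x_{h:t})\le2^{-b}\big),
$$
where $x_h\sim\mu_h$ and actions follow $\pi$. For $t<H$ this equals $\mathbb P(\tau\le t)$.

> **Algorithm 1: $\mathsf{SplicePSDP}$**
>
> **Input:** resets $\mu$, class $\Pi$, and the parameters above.
>
> 1. *Discretize.* Draw $m$ states from each $\mu_h$, with $m$ specified below. Form $\Pi_0\subseteq\Pi$ by keeping one policy for each labeling of these $Hm$ states.
> 2. *Assign stopping rules.* Set $U\gets\Pi_0$. While $U\neq\varnothing$:
>    - Estimate $p_U(\pi;[h,t])$ within $\frac1{8C}$ for all $\pi\in U$ and $h\le t<H$.
>    - *Flag* $[h,t]$ for $\pi$ if the estimate is at least $\frac3{8C}$.
>    - For each $\pi\in U$ without $K$ disjoint flagged intervals, record $U(\pi)\gets U$. Then remove all these policies from $U$.
>
>    Abort if this takes more than $1+\log|\Pi_0|$ rounds.
> 3. *Backward pass.* For $h=H,\dots,1$:
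>    - For each $\pi\in\Pi_0$, consider the strategy that plays the $U(\pi)$-segment of $\pi$ from layer $h$ and then, if $\tau<H$, starts $\sigma_{\tau+1}$ afresh.
>    - Estimate each strategy's value from $\mu_h$ within $\eta/2$. Let $\sigma_h$ be the strategy with the best estimate.
> 4. *Project onto $\Pi$.* Let $G_h(\pi)$ be the value from $\mu_h$ of playing $\pi$ for one step and then $\sigma_{h+1}$. Estimate every $G_h(\pi)$ within $\eta$. **Return** the $\widehat\pi\in\Pi_0$ that maximizes the estimate of $\sum_hG_h(\pi)$.

**Proof of Theorem 2.** We show that segments can be evaluated cheaply, that Step 2 finishes, and that errors in Step 3 grow only $K$ times.

**Importance sampling guarantee.**

**Lemma 2.** Fix $U$, $h$, and continuation strategies $\sigma_{h+1},\dots,\sigma_H$. For $\alpha,\delta'\in(0,1)$, using $O\big(AH2^b\alpha^{-2}\log(H|U|/\delta')\big)$ trajectories, one can estimate the following within $\alpha$, for all $\pi\in U$ at once, with probability at least $1-\delta'$:

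- the value from $\mu_h$ of the $U$-segment of $\pi$ followed by $\sigma_{\tau+1}$;
- every $p_U(\pi;[h,t])$ with $t<H$.

*Proof.* Draw $\pi'\in U$, $T\in\{h,\dots,H\}$ and $a\in\mathcal A$ uniformly and independently. From $x_h\sim\mu_h$, play $\pi'$ before layer $T$, play $a$ at layer $T$, and continue with $\sigma_{T+1}$. For $\pi\in U$ put
$$
\omega_\pi=\frac{A(H-h+1)}{q_U(\pi;x_{h:T-1})}\,\mathbb 1\big\{a_{h:T}=\pi(x_{h:T})\text{ and the segment of }\pi\text{ ends at }T\big\}.
$$
Fix a sequence $x_{h:t}$ on which the segment of $\pi$ ends at $t$. Consider the probability that the rollout has $T=t$, visits $x_{h:t}$, and plays the actions of $\pi$ there. It equals the probability that $\pi$ visits $x_{h:t}$, times $q_U(\pi;x_{h:t-1})/(A(H-h+1))$. Hence $\omega_\pi f(T,\text{return})$ is unbiased for the expectation of $f(\tau,\text{return})$ under the target strategy, for any $f$.

On the indicated event, $q_U(\pi;x_{h:T-1})>2^{-b}$, so $\omega_\pi\le AH2^b$. Since $\mathbb E\,\omega_\pi=1$, also $\mathbb E\,\omega_\pi^2\le AH2^b$. Bernstein's inequality and a union bound finish the proof. $\square$

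**From trajectories to one context sequence.** The lock dimension refers to a context sequence shared by all policies, whereas in an MDP each policy sees its own states. We connect the two by a coupling.

Fix $U$, write $q=q_U$, and fix an interval $I=[h,t]$. Draw $\pi$ uniformly from $U$. Independently, draw independent *reference states* $y_s\sim\mu_s$ for $s\in[H]$.

Generate $x_h,\dots,x_t$ as follows. Let $\kappa_h=\mu_h$, and let $\kappa_s=P(\cdot\mid x_{s-1},\pi(x_{s-1}))$ for $s>h$. With probability $\kappa_s(y_s)/(C\mu_s(y_s))$, set $\xi_s=1$ and $x_s=y_s$. Otherwise set $\xi_s=0$ and draw a fresh $x_s\sim\kappa_s$.

Given $\pi$ and all variables of earlier layers, $(\xi_s,x_s)$ has law $\mathrm{Ber}(1/C)\otimes\kappa_s$. Therefore $x_I$ is a trajectory of $\pi$ from $\mu_h$, and the $\xi_s$ are i.i.d. $\mathrm{Ber}(1/C)$, independent of $(\pi,x_I)$. Put
$$
\ell_s=\log\frac{q(\pi;x_{h:s-1})}{q(\pi;x_{h:s})}\ge0,\qquad W_I=2^{\sum_{s\in I}\xi_s\ell_s}.
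$$
The next lemma says that if $\pi$ loses much agreement at the accepted steps, then it is likely to be rare on the reference states.

**Lemma 3.** $\ \mathbb E\big[q(\pi;y_I)\,W_I\big]\le1$.

*Proof.* Condition on $y$ and fix $u\in\mathcal A^I$. It suffices to show
$$
\mathbb E\big[W_I\,\mathbb 1\{\pi(y_I)=u\}\mid y\big]\le1. \tag{3}
$$
Indeed, the lemma follows on multiplying (3) by the fraction of $U$ that plays $u$ on $y_I$ and summing over $u$.

Given $y$, the pair $(\xi_s,x_s)$ is drawn from a kernel $\Gamma_s(\cdot\mid x_{s-1},a_{s-1})$, which depends on $\pi$ only through the previous action. For $s=h$ there is no conditioning.

Consider a sequence $(x_I,a_I)$ played by some member of $U$. Among the members that play $a_{h:s-1}$ on $x_{h:s-1}$, let $\rho_s(a)$ be the fraction that play $a$ at $x_s$. The fraction of $U$ that plays $a_I$ on $x_I$ is $\prod_s\rho_s(a_s)$. For each such member, $W_I=\prod_{s:\xi_s=1}\rho_s(a_s)^{-1}$. If the member also plays $u$ on $y_I$, then $a_s=u_s$ whenever $\xi_s=1$.

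So the left side of (3) is at most
$$
\sum_{\xi_I,x_I,a_I}\ \prod_{s\in I}\Gamma_s(\xi_s,x_s\mid x_{s-1},a_{s-1})\Big(\xi_s\mathbb 1\{a_s=u_s\}+(1-\xi_s)\rho_s(a_s)\Big),
$$
where the sum runs over such sequences. Each bracket is a probability distribution over $a_s$ given the preceding variables. The sum is therefore at most $1$. $\square$

Call an interval $I$ *hard* for $\pi$ if $p_U(\pi;I)\ge\frac1{4C}$.

**Lemma 4 (Few hard intervals).** For every finite nonempty $U\subseteq\Pi$, fewer than half of the members of $U$ have $K$ disjoint hard intervals.

*Proof.* Suppose at least half do. For each such $\pi$, fix a family $\mathcal I(\pi)$ of $K$ disjoint hard intervals. For the other members let $\mathcal I(\pi)=\varnothing$. Put $j=L+1$ and $b_0=j+\log(32C^2)$, so that $b/(2C)=b_0+2\log H$.

Fix $\pi$ and $I\in\mathcal I(\pi)$. With probability at least $\frac1{4C}$ we have $\sum_s\ell_s\ge b$. Given any such trajectory, the ratio $\sum_s\xi_s\ell_s/\sum_s\ell_s$ lies in $[0,1]$ and has mean $1/C$. It is therefore at least $\frac1{2C}$ with probability at least $\frac1{2C}$. Thus
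$$
\mathbb P\big(W_I\ge H^22^{b_0}\mid\pi\big)\ge\frac1{8C^2}.
$$
On this event, either $q(\pi;y_I)\le2^{-b_0}$ or $q(\pi;y_I)W_I\ge H^2$. By Markov's inequality,
$$
\mathbb P\big(q(\pi;y_I)\le2^{-b_0}\mid\pi\big)\ \ge\ \frac1{8C^2}-\frac{\mathbb E[q(\pi;y_I)W_I\mid\pi]}{H^2}. \tag{4}
$$

Let $Z(\pi,y)\le K$ count the intervals of $\mathcal I(\pi)$ that are $b_0$-rare for $\pi$ along the contexts of $y$. Sum (4) over $I\in\mathcal I(\pi)$ and average over $\pi$. There are at most $H^2$ intervals in all, so by Lemma 3 the subtracted terms total at most $1$. Hence
$$
\mathbb EZ\ge\frac K{16C^2}-1=2j-1.
$$
Also $\mathbb EZ\le j-1+K\,\mathbb P(Z\ge j)$, so $\mathbb P(Z\ge j)\ge j/K=\frac1{32C^2}$.

Consequently, for some fixed $y$, the set $U'=\{\pi:Z(\pi,y)\ge j\}$ has size at least $|U|/(32C^2)$. By (1), it is $(j,j)$-locked along the contexts of $y$. This contradicts $j>L$. $\square$

From now on, assume all estimates in Algorithm 1 are accurate. Flagged intervals are then hard, so each round of Step 2 removes more than half of $U$ and the algorithm does not abort. Moreover, every $[h,t]$ with $t<H$ and $p_U(\pi;[h,t])>\frac1{2C}$ is flagged. Therefore
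$$
\text{no }\pi\in\Pi_0\text{ has }K\text{ disjoint intervals }I\subseteq[H-1]\text{ with }p_{U(\pi)}(\pi;I)>\tfrac1{2C}. \tag{5}
$$

**Discretization.** Natarajan's lemma ([Nat89]; [SB14, Lemma 29.4]) says that a class of Natarajan dimension at most $d$ labels $m$ points in at most $(mA^2)^d$ ways. Hence $\log|\Pi_0|\le dH\log(mA^2)$.

Apply the double-sampling bound [BEHW89] to the sets $\{\pi_h\ne\pi_h^\star\}$. For $m\ge8/\zeta$, it says that the sample misses some such set of $\mu_h$-mass above $\zeta$ with probability at most $2(2mA^2)^d2^{-\zeta m/2}$. So we may take
$$
m=O\big(\zeta^{-1}(d\log(Ad/\zeta)+\log(H/\delta))\big).
$$
With probability at least $1-\delta/2$, the representative $\pi^\circ\in\Pi_0$ of $\pi^\star$ then satisfies $\mu_h(\pi^\circ\ne\pi^\star)\le\zeta$ for all $h$. Assume this event as well.

**Lemma 5 (Error propagation).** Let $g_h(x)=V^\star(x)-V^{\sigma_h}(x)$ and $e_h=\mathbb E_{\mu_h}g_h$. Then $e_h\le E:=4\eta(3C)^{K-1}$ for all $h$.

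*Proof.* Run the $U(\pi^\circ)$-segment of $\pi^\circ$ from $\mu_h$, followed by $\sigma_{\tau+1}$. Telescoping $V^\star$ up to the stopping time $\tau$ shows that this strategy falls short of $\mathbb E_{\mu_h}V^\star$ by exactly
$$
\mathbb E\sum_{t=h}^{\tau}\big(V^\star(x_t)-Q^\star(x_t,\pi^\circ(x_t))\big)+\mathbb E\big[g_{\tau+1}(x_{\tau+1})\,\mathbb 1\{\tau<H\}\big].
$$
The law of each $x_t$ is at most $C\mu_t$, so the first term is at most $CH\zeta=\eta$.

The event $\{\tau=t\}$ is determined by $x_{h:t}$. Given $x_{h:t}$, the law of $x_{t+1}$ is at most $C\mu_{t+1}$. Since $g_{t+1}\ge0$, and $\sigma_h$ is within $\eta$ of the best candidate,
$$
e_h\le2\eta+C\sum_{t=h}^{H-1}\mathbb P(\tau=t)\,e_{t+1}. \tag{6}
$$

Let $k(h)$ be the largest number of disjoint intervals $I\subseteq[h,H-1]$ with $p_{U(\pi^\circ)}(\pi^\circ;I)>\frac1{2C}$. It is nonincreasing in $h$, and it is at most $K-1$ by (5). We show by backward induction that $e_h\le u_{k(h)}$, where $u_k=4\eta(3C)^k$.

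Write $k=k(h)$ and split the sum in (6) into two parts.

- The times $t$ with $\mathbb P(\tau\le t)\le\frac1{2C}$ have total probability at most $\frac1{2C}$. They contribute at most $u_k/2$.
- For any other $t$, the interval $[h,t]$ is one of those counted, so $k(t+1)\le k-1$. These times occur only if $k\ge1$, and they contribute at most $Cu_{k-1}=u_k/3$.

If $k=0$, this gives $e_h\le2\eta+u_0/2=u_0$. If $k\ge1$, then $2\eta\le u_k/6$, so again $e_h\le u_k$. $\square$

**Final guarantee.** Let $\Delta_h(\pi)=\mathbb E_{\mu_h}[V^\star(x)-Q^\star(x,\pi(x))]$. Lemma 5 and pushforward concentrability give
$$
0\le\mathbb E_{\mu_h}V^\star-\Delta_h(\pi)-G_h(\pi)\le CE.
$$
Comparing $\widehat\pi$ with $\pi^\circ$ in Step 4, we get $\sum_h\Delta_h(\widehat\pi)\le H(\zeta+CE+2\eta)\le4CHE$. The performance difference identity now yields
$$
V^{\pi^\star}-V^{\widehat\pi}\le C\sum_h\Delta_h(\widehat\pi)\le16C^2H\eta(3C)^{K-1}\le\varepsilon.
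$$

It remains to count trajectories. Let $\Lambda=\log(H|\Pi_0|/\delta)$. Steps 2 and 3 call Lemma 2, with fresh data, for $O(\Lambda)$ sets $U$ and $H$ starting layers. Step 4 plays a uniform action from each $\mu_h$ and importance-weights that one step, at total cost $O(AH\eta^{-2}\Lambda)$.

Sharing a failure probability of $\delta/2$ among these estimates, the total is
$$
Hm+O\big(AH^22^b\eta^{-2}\Lambda^2\big).
$$
Here $2^b=(64C^2H^22^L)^{2C}$ and $\eta^{-2}=4H^2(3C)^{2K+2}\varepsilon^{-2}$. Substituting the bounds on $m$ and $|\Pi_0|$ proves Theorem 2. $\square$

## 4 Duality between Locks and Splices

We state the main step for any alphabet, since Section 5 applies it to paths.

**Lemma 6.** Let $|\Sigma|\ge2$, $k\ge1$ and $b\ge0$. Suppose $S\subseteq\Sigma^H$ has no $(k,b)$-locked subset. Then there is $F\subseteq\Sigma^H$ with $|F|\le2^b(H|\Sigma|)^{O(1)}$ such that every string of $S$ is a $(2k-1)$-splice of $F$.

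*Proof.* Start with the $|\Sigma|$ constant strings in $F$. These match any single layer. Let $U\subseteq S$ be the strings that are not yet $(2k-1)$-splices of $F$, and suppose $U\neq\varnothing$. By (1), fewer than half of them have $k$ disjoint $(b+1)$-rare intervals in $U$.

Take any other string of $U$. Scan it from left to right, cutting whenever the current interval first becomes $(b+1)$-rare. This produces at most $k-1$ rare intervals and possibly a remainder that is not rare. Detach the last layer of each rare interval. We obtain at most $2k-1$ pieces, each of which is a single layer or an interval that is not rare.

Draw $\lceil2^{b+1}\ln(2H)\rceil$ strings uniformly and independently from $U$. An interval that is not rare is matched by one of them with probability at least $1-\frac1{2H}$. So all pieces are matched with probability at least $\frac12$.

Some draw therefore covers at least a quarter of $U$. Add it to $F$ and repeat. After $O(H\log|\Sigma|)$ repetitions nothing is left. $\square$

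**Proof of Theorem 3.** For the upper bound, apply Lemma 6 with $k=b=L+1$ to the action strings along each $z$.

For the lower bound, let $s=\mathsf{spl}(\Pi)$, and assume $L>s$, since otherwise there is nothing to prove. Let $U$ be $(L,L)$-locked along $z$, and take $F$ from Definition 5. A partition into at most $s$ pieces cuts at most $s-1$ of any family of disjoint intervals. So every $\pi\in U$ agrees with a member of $F$ on one of its own rare intervals. Lemma 1 gives $1\le2^s\cdot H2^{-L}$. $\square$

**The entries of Table 1.** An $s$-splice is specified by an endpoint and a member of $F$ for each piece. A set $F$ thus has at most $(H|F|)^s$ such splices, which gives
$$
\sqrt{\log N}-\log H\le\mathsf{spl}(\Pi)\le\lceil\log N\rceil. \tag{7}
$$
In every row $\log d=O(\log H)$, so it suffices to estimate either $\mathsf{spl}(\Pi)$ or $\mathsf{lock}(\Pi)$.

- *All strings, and a key played once.* The lower bounds follow from (7). For the upper bound, let $F$ contain all strings of period $\lceil\sqrt\ell\rceil$. Then $\lceil\sqrt\ell\rceil+2$ pieces suffice. The first row is the case $\ell=H$.
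- *A repeated key.* The whole class is $(\ell,\ell)$-locked. The upper bound is (7).
- *At most $k$ ones.* Here $N\ge(H/k)^k\ge H^{k/2}$, and (7) gives the lower bound. For the upper bound, let $F$ contain all strings with at most $r=\lceil\sqrt{k/\log H}\rceil$ ones. Then $|F|\le(H+1)^r$, and $\lceil k/r\rceil$ pieces suffice.
- *Halfspaces.* Sauer's lemma gives $N\le(H+1)^{k+1}$, so (7) gives the upper bound. For the lower bound, put $r=\lfloor\sqrt H/k\rfloor$ points on each positive coordinate axis, and repeat this list of contexts $\lfloor\sqrt H\rfloor$ times. The halfspaces $\{z:\langle v,z\rangle\ge1\}$ label the list in $(r+1)^k\ge H^{k/6}$ ways. One halfspace per labeling gives a $(\lfloor\sqrt H\rfloor,\frac k6\log H)$-locked set.

## 5 From Realizable to Agnostic Learning

We now prove Theorem 4. Let $N_w$ be the largest number of distinct paths that $\Pi$ traces in a program of width $w$.

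**Realizable learnability bounds the number of paths.** Put $u=wAHd\ge4$ and $k=\lceil3c\rceil+2$. Suppose some subclass were $(k,k\log u)$-locked in a program of width $w$. Apply Proposition 1 with $\lambda=u$. The coefficient $C=(u+3)w$ satisfies $CAHd\le u^3$, so the hypothesis gives
$$
u^k\le2(H+1)(u^{3c}+1)\le3u^{3c+1}<u^{3c+2},
$$
a contradiction.

Lemma 6 therefore applies to the set of paths, with $\Sigma=[w]\times\mathcal A$. Counting splices gives
$$
N_w\le\big(u^{k+O(1)}\big)^{2k}=(wAHd)^{O(c^2)}. \tag{8}
$$

**Few paths allow agnostic learning.** Consider any instance with pushforward concentrability at most $C$. Set $w=\lceil C\ln(64H/\varepsilon)\rceil$, and define segments with $b=\log(64N_w/\varepsilon)$.

For the analysis, build a random program as in [HRS21]. The nodes of layer $t$ are $w$ independent states $y_t^1,\dots,y_t^w\sim\mu_t$. From a node $x$ and an action $a$, accept each $y_t^i$ independently with probability $P(y_t^i\mid x,a)/(C\mu_t(y_t^i))$. The successor is the first accepted node, or node $1$ if none is accepted.

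By rejection sampling, the states on the path of any fixed $\pi$ are within total variation $He^{-w/C}\le\varepsilon/64$ of a trajectory of $\pi$ from $\mu_1$.

Fix a finite nonempty $U\subseteq\Pi$. The members that agree with $\pi$ on the states of its path are exactly those with the same path. In any program, at most an $N_w2^{-b}=\varepsilon/64$ fraction of $U$ lies on paths shared by at most a $2^{-b}$ fraction of $U$. Hence the average of $p_U(\pi;[1,H])$ over $\pi\in U$ is at most $\varepsilon/32$. So for at least half of $U$, the segment from layer $1$ has $\mathbb P(\tau<H)\le\varepsilon/16$.

**Final guarantee.** Discretize as in Section 3, with $\zeta=\varepsilon/(4CH)$ and with the best policy of $\Pi$ in place of $\pi^\star$. Its representative in $\Pi_0$ loses at most $CH\zeta=\varepsilon/4$.

Start from $U=\Pi_0$. Use Lemma 2 with $h=1$, accuracy $\varepsilon/16$ and arbitrary continuations. Remove each policy whose estimate of $\mathbb P(\tau<H)$ is at most $\varepsilon/8$, recording its estimated value, and repeat. Each round removes at least half of $U$.

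A removed policy has $\mathbb P(\tau<H)\le3\varepsilon/16$, so its recorded value is within $\varepsilon/4$ of $V^\pi$. The policy with the largest recorded value is therefore within $3\varepsilon/4$ of the best in $\Pi$.

The number of trajectories is polynomial in $N_w$, $C$, $A$, $H$, $d$ and $1/\varepsilon$. Together with (8), this proves Theorem 4. $\square$
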